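\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[numbers]{natbib}
\usepackage{microtype,fullpage,hyperref}

\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tight Bounds for Sampling-and-Discarding\\ in Convex Chance-Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
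\maketitle

\begin{abstract}
A convex chance-constrained program in $\R^d$ is commonly solved by sampling $n$ constraints, discarding $k$ of them and optimizing over the rest. By a theorem of Campi and Garatti, for $k\ge 2d$ the resulting decision violates a fresh constraint with probability $k/n+O(\sqrt{kd\ln(k/d)}/n)$. We ask whether the logarithm is needed. For arbitrary discarding rules it is, in every dimension $d\ge2$, and even the leading constant of the bound is sharp as $k/d\to\infty$. For optimal discarding, also known as sample average approximation, we remove the logarithm. This settles the sample complexity of convex chance-constrained programming: $\Theta(\eps(d+\ln(1/\delta))/\eta^2)$ samples are necessary and sufficient to find a decision that has violation probability at most $\eps$ and costs no more than the optimum at level $\eps-\eta$. The upper bound holds although the constraints may have infinite VC-dimension. Choosing $k$ after seeing the data adds only a $\ln\ln k$ term. Two of our proofs adapt the dyadic and convex-position arguments that Kontorovich and Larsen used to study uniform convergence for halfspaces.
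\end{abstract}

\section{Introduction}
In control and operations research, a decision must often be made before the constraint it has to satisfy is revealed. A \emph{chance-constrained program} asks for the cheapest decision that fails with probability at most $\eps$. In the convex case, we are given a non-empty compact convex set $\cX\subset\R^d$ and a linear cost $f$, and there is an unknown distribution $\cD$ over closed convex sets $C\subseteq\R^d$, called \emph{constraints}. The \emph{risk} of a decision $x$ and the optimal cost at risk level $\eps$ are
\[
\er_\cD(x):=\Pr_{C\sim\cD}(x\notin C),\qquad
\OPT(\eps):=\min\{f(x): x\in\cX,\ \er_\cD(x)\le\eps\},
\]
with $\min\emptyset=\infty$. We see $\cD$ only through a sample $S=(C_1,\dots,C_n)\sim\cD^n$, and write $\er_S(x):=|\{i:x\notin C_i\}|/n$. As is customary, we assume that the events we consider are measurable.

The \emph{scenario approach}~\cite{CC05,CG08} minimizes $f$ subject to all $n$ sampled constraints. Its output has small risk, but may cost far more than $\OPT(\eps)$. The standard remedy is \emph{sampling-and-discarding}: some rule inspects $S$ and removes $k\approx\eps n$ constraints, and $f$ is minimized subject to the others. If the removed constraints are those that lower the cost the most, we obtain
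\[
\hat x_k:=\arg\min\{f(x):x\in\cX,\ \er_S(x)\le k/n\},
\]
where ties are broken lexicographically. This is called \emph{optimal discarding}, or sample average approximation~\cite{LA08,PAS09}.

One would like the risk of the output to be close to $k/n$. Uniform convergence cannot show this. Indeed, label $2^m$ points on a circle by the strings in $\{0,1\}^m$ and let $C_i$ be the convex hull of the points whose $i$th bit is $1$. Every subset of $C_1,\dots,C_m$ is then the set of constraints violated by some point, so the VC-dimension is infinite already for $d=2$. The following theorem circumvents this obstacle, and is the standard guarantee for the method. See also \citet{Cal10}.

\begin{theorem}[\citet{CG11}]\label{thm:CG}
Suppose that for every finite list of constraints, the feasible set has non-empty interior and the minimizer of $f$ is unique. Consider any rule that discards $k$ constraints of $S\sim\cD^n$ such that the minimizer $x$ over the remaining constraints almost surely violates all $k$ discarded ones. Then for every $0<\eps<1$,
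\[
\Pr\big(\er_\cD(x)>\eps\big)\ \le\ \binom{k+d-1}{k}\cdot\Pr\big(\Bin(n,\eps)\le k+d-1\big).
\]
\end{theorem}

By the Chernoff bound, it follows that with probability at least $1-\delta$,
\begin{equation}\label{eq:CG}
\er_\cD(x)\le\frac kn+O\left(\frac{\sqrt{k\,(d\ln(e+k/d)+\ln(1/\delta))}+d+\ln(1/\delta)}{n}\right).
\end{equation}
Campi and Garatti also analyze the cost of optimal discarding. Their bounds imply that
\begin{equation}\label{eq:CGsamples}
O\left(\frac{\eps}{\eta^2}\Big(d\ln\frac{e\eps}{\eta}+\ln\frac1\delta\Big)\right)
\end{equation}
samples suffice to find a decision with risk at most $\eps$ and cost at most $\OPT(\eps-\eta)$.

For $k=0$, Theorem~\ref{thm:CG} is known to be exact~\cite{CG08}. For $k>0$, its binomial coefficient comes from a union bound, and is the source of the logarithms multiplying $d$ in \eqref{eq:CG} and \eqref{eq:CGsamples}. The coefficient has been removed for specially designed discarding rules~\cite{Can17,RPM23}, but these rules do not guarantee a cost near $\OPT(\eps)$. As far as we know, two questions have remained open. Is the coefficient needed for general rules? And is it needed for optimal discarding, that is, what is the sample complexity of convex chance-constrained programming?

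In this work we answer both. Our starting point is the paper of \citet{KL26} on the logarithm in first-order VC bounds for halfspaces. They show that the logarithm is real when one can choose among many points in convex position, and that it vanishes when the hypotheses in a risk band can be localized. We show that the first situation occurs for arbitrary discarding and the second for optimal discarding.

\subsection{Our Contributions}
We begin with arbitrary rules. For $d=1$ the binomial coefficient equals $1$. In every higher dimension it is needed.

\begin{theorem}\label{thm:arbitraryLB}
For every $0<\gamma<1$ there is a constant $c_\gamma$ with the following property. For all $d\ge2$, $k\ge c_\gamma d$ and $n\ge2k$, there are a program in $\R^d$ with polyhedral constraints and a discarding rule, satisfying the assumptions of Theorem~\ref{thm:CG}, whose output $x$ has
\[
\er_\cD(x)\ \ge\ \frac kn+(1-\gamma)\,\frac{\sqrt{2(d-1)\,k\,(1-k/n)\ln(k/d)}}{n}
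\]
with probability at least $1-\gamma$.
\end{theorem}

As $k/d\to\infty$ we have $\ln\binom{k+d-1}{k}=(1+o(1))(d-1)\ln(k/d)$. Theorem~\ref{thm:CG} and the Chernoff bound therefore give the same expression as an upper bound, with $1+\gamma$ in place of $1-\gamma$. So even the leading constant of the Campi--Garatti bound is sharp.

The rule in Theorem~\ref{thm:arbitraryLB} is adversarial. Our main result says that optimal discarding does better, in every dimension. Call $\hat x_k$ \emph{$\Delta$-accurate} if
\[
\er_\cD(\hat x_k)\le k/n+\Delta\qquad\text{and}\qquad f(\hat x_k)\le\OPT(k/n-\Delta).
\]
We make no feasibility or non-degeneracy assumptions. If no point of $\cX$ has $\er_S(x)\le k/n$, so that $\hat x_k$ is undefined, then $\Delta$-accurate means that $\OPT(k/n-\Delta)=\infty$.

\begin{theorem}\label{thm:optimalUB}
There is a universal constant $c>0$ with the following property. For every convex chance-constrained program in $\R^d$, all integers $n\ge1$, $K\ge0$ and every $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\cD^n$, the decisions $\hat x_0,\dots,\hat x_K$ are all $\Delta$-accurate for
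\[
\Delta=c\cdot\frac{\sqrt{K\,(d+\ln(1/\delta))}+d+\ln(1/\delta)}{n}.
\]
\end{theorem}

Taking $K=k$ removes the factor $\ln(e+k/d)$ from \eqref{eq:CG}. It also removes the factor $\ln(e\eps/\eta)$ from \eqref{eq:CGsamples}.

\begin{corollary}\label{cor:samples}
There is a universal constant $c>0$ with the following property. Let $0<\eta\le\eps<1$ and $0<\delta<1$, and suppose $\OPT(\eps-\eta)<\infty$. If $n\ge c\,\eps(d+\ln(1/\delta))/\eta^2$ and $k=\lfloor(\eps-\eta/2)n\rfloor$, then with probability at least $1-\delta$,
\[
\er_\cD(\hat x_k)\le\eps\qquad\text{and}\qquad f(\hat x_k)\le\OPT(\eps-\eta).
\]
\end{corollary}

A standard testing argument shows that no algorithm does better, whether or not it is based on discarding.

\begin{theorem}\label{thm:minimaxLB}
There is a universal constant $c>0$ with the following property. For every $d\ge2$ there are $\cX\subset\R^d$ and $f$ such that the following holds for $0<\eps\le1/5$, $0<\eta\le\eps/2$ and $0<\delta\le1/8$. Suppose that for every $\cD$ with $\OPT(\eps-\eta)<\infty$, an algorithm given $n$ samples outputs, with probability at least $1-\delta$, a point $x\in\cX$ with $\er_\cD(x)\le\eps$ and $f(x)\le\OPT(\eps-\eta)$. Then $n\ge c\,\eps(d+\ln(1/\delta))/\eta^2$.
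\end{theorem}

Finally, a user may wish to compare the costs $f(\hat x_0),f(\hat x_1),\dots$ before choosing $k$. This requires a guarantee for all $k$ at once. Since Theorem~\ref{thm:optimalUB} covers a whole range of $k$, a union bound over dyadic ranges suffices, as in~\cite{KL26}.

\begin{corollary}\label{cor:dyadic}
There is a universal constant $c>0$ such that, in the setting of Theorem~\ref{thm:optimalUB}, with probability at least $1-\delta$ every $\hat x_k$ is $\Delta_k$-accurate, where
\[
\Delta_k=c\cdot\frac{\sqrt{k\,a_k}+a_k}{n},\qquad a_k=d+\ln(1/\delta)+\ln\ln(k+3).
\]
\end{corollary}

The iterated logarithm is needed already for $d=1$; see Remark~\ref{rem:lil}. Our results concern sample size only. We do not address the complexity of computing $\hat x_k$, and we have not optimized the constants in the upper bounds.

\subsection{Related Work}

\paragraph{Scenario optimization and random sampling in convex programs.}
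The scenario approach is due to \citet{CC05}, and its exact analysis for $k=0$ to \citet{CG08}. \citet{RPM23} remove the binomial coefficient from Theorem~\ref{thm:CG} for a rule that repeatedly discards all constraints supporting the current solution. \citet{Can17} obtains sharper bounds for a randomized selection rule. \citet{LA08} analyze sample average approximation under additional assumptions, such as a finite domain or Lipschitz constraints imposed with a margin, and \citet{ATC09} assume finite VC-dimension. When every constraint is a single halfspace, the VC bound of \citet{LLS01} gives \eqref{eq:CGsamples} with $\ln(e/\eps)$ in place of $\ln(e\eps/\eta)$, so Corollary~\ref{cor:samples} improves on both bounds in this case too. In computational geometry, \citet{CGLS20} study the expected number of violated constraints after discarding, up to constant factors. The deviation from $k/n$ is not visible at that resolution.

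\paragraph{Logarithmic factors in first-order bounds.}
\citet{KL26} prove a log-free bound on each risk band for homogeneous halfspaces in the plane. Their critical-wedge argument combines two facts: the regions where hypotheses disagree with a reference are nested, and a comparison of true risks shows that these regions are small. Our localization lemma has two similar steps, with an approximate form of nesting that is available in every dimension. We follow their dyadic union bound, and their lower bound strategy of picking an under-sampled point from a set in convex position. They credit a similar construction to \citet{ZH18}.

The decision $\hat x_k$ is determined by $d$ sampled constraints, but this alone cannot give Theorem~\ref{thm:optimalUB}, because agnostic sample compression bounds need a logarithm in general~\cite{HK19}. Stable compression removes the logarithm in the realizable case~\cite{BHMZ20}, which corresponds to $k=0$. Log-free agnostic learners are known for VC classes~\cite{HLZ24,MQZ26}, but they require finite VC-dimension and may output a classifier outside the class. Among our other tools, Lemma~\ref{lem:basic} is classical~\cite{CS89,GW01,CC05}. The idea of bounding a packing by projecting it onto a random sample is that of \citet{Hau95} and of the shallow packing lemma~\cite{DEG16}. Chaining, symmetrization and peeling are used in their standard forms.

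\section{Optimal Discarding}
This section proves Theorem~\ref{thm:optimalUB} and its two corollaries. All constants hidden in $O(\cdot)$ are universal.

Write $x\prec x'$ if $(f(x),x_1,\dots,x_d)$ is lexicographically smaller than $(f(x'),x'_1,\dots,x'_d)$. Every non-empty compact set has a first point in this order, and the sets $\{x:x\prec x'\}$ are convex. For a finite list $T$ of constraints, let $\sol(T)$ be the first point of $\cX\cap\bigcap_{C\in T}C$, provided this set is non-empty. A \emph{solution of $T$} is any point $\sol(T')$ with $T'$ a sublist of $T$. The \emph{level} of a point in $T$ is the number of entries of $T$ that it violates.

Note that $\hat x_k$ is a solution of $S$ of level at most $k$. Indeed, if $T'$ lists the constraints of $S$ that contain $\hat x_k$, then $\sol(T')\preceq\hat x_k$ and $\sol(T')$ has level at most $k$, so the two points are equal.

\subsection{Solutions of Low Level}
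We include proofs of the following known facts, to make clear that they need no general position assumption.

\begin{lemma}\label{lem:basic}
Let $T$ be a finite list of constraints.
\begin{enumerate}
\item[(a)] If $\sol(T)$ exists, then $T$ has a sublist $B$ of at most $d$ entries, called a \emph{basis}, with $\sol(B)=\sol(T)$.
\item[(b)] For every real $j\ge0$, at most $(e(1+j/d))^d$ solutions of $T$ have level at most $j$.
\item[(c)] For $x\in\cX$, let $x_T:=\sol(T_x)$, where $T_x$ lists the entries of $T$ that contain $x$. If $T\sim\cD^m$ and $C\sim\cD$ are independent, then $\Pr(x\in C,\ x_T\notin C)\le d/(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convex set $W=\{x\in\cX:x\prec\sol(T)\}$ and the entries of $T$ have no common point. By Helly's theorem, at most $d+1$ of these sets already have no common point. One of them is $W$, since the others all contain $\sol(T)$. The remaining ones form $B$.

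(b) Form $R$ by keeping each entry of $T$ independently with probability $\rho$. Let $x$ be a solution of level at most $j$. If $R$ contains a basis for $x$ and no entry violated by $x$, then $\sol(R)=x$. Hence
\begin{equation}\label{eq:thinning}
\Pr_R(\sol(R)=x)\ge\rho^d(1-\rho)^j.
\end{equation}
These events are disjoint for different $x$. For $\rho=d/(d+j)$, the right-hand side is at least $(e(1+j/d))^{-d}$.

(c) Draw a list $T^+$ of $m+1$ constraints and fix a basis of $T^+_x$. Deleting an entry outside this basis leaves $x_{T^+}$ unchanged, and if that entry contains $x$ then it contains $x_{T^+}$. So at most $d$ entries $C$ satisfy $x\in C$ and $x_{T^+\setminus C}\notin C$. The claim follows by exchangeability.
\end{proof}

The same thinning argument bounds the risk of every low-level solution up to a constant factor.

\begin{lemma}\label{lem:coarse}
With probability at least $1-\delta$ over $S\sim\cD^n$, every solution of $S$ of level at most $K$ has risk at most $\tau:=8(K+d+\ln(1/\delta))/n$.
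\end{lemma}

\begin{proof}
Assume $\tau<1$, as otherwise there is nothing to prove. Form $R$ from $S$ with $\rho=1/2$. Let $E$ be the event that $\sol(R)$ exists, has risk above $\tau$ and has level at most $K$ in $S$. Given the kept indices and their constraints, the other $n-|R|$ constraints are i.i.d.\ from $\cD$. Since $\Pr(\Bin(m,\tau)\le K)\le2^K(1-\tau/2)^m$, we get
\[
\Pr(E)\le 2^K\,\E\big[(1-\tau/2)^{n-|R|}\big]=2^K(1-\tau/4)^n.
\]
If the conclusion of the lemma fails for $S$, then $\Pr(E\mid S)\ge2^{-d-K}$ by \eqref{eq:thinning}. So it fails with probability at most $2^{d+2K}e^{-n\tau/4}\le\delta$.
\end{proof}

\subsection{Localization}
A union bound over the solutions counted in Lemma~\ref{lem:basic}(b) leads back to \eqref{eq:CG}. To do better, we measure how much risk a decision wastes:
\[
\gap(x):=\er_\cD(x)-\inf\{\er_\cD(x'):x'\in\cX,\ x'\preceq x\}\ \ge 0.
\]
For $\tau,w>0$, define the band and the pseudometric
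\[
\cF(\tau,w):=\{x\in\cX:\ \er_\cD(x)\le\tau,\ \gap(x)\le w\},\qquad
\dist(x,x'):=\Pr_{C\sim\cD}\big(1\{x\in C\}\ne1\{x'\in C\}\big).
\]

The next lemma is similar in role to the critical wedge of~\cite{KL26}. By Lemma~\ref{lem:basic}(c), the constraints violated by $x_T$ are nested inside those violated by $x$, up to a set of small mass. If the gap of $x$ is small, then the inner set has almost the same mass as the outer one, so the two nearly coincide.

\begin{lemma}[Localization on a band]\label{lem:local}
If $4w\le r\le2\tau$, then there is a set $N\subseteq\cF(\tau,w)$ of at most $(800\tau/r)^d$ points such that every point of $\cF(\tau,w)$ is within distance $r$ of a point of $N$.
\end{lemma}

\begin{proof}
Assume $r<1$, as otherwise one point suffices. Let $N\subseteq\cF(\tau,w)$ be any finite set with pairwise distances greater than $r$. It is enough to bound $|N|$, because a maximal such set has the required covering property.

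Let $m=\lceil32d/r\rceil\le33d/r$ and draw $T\sim\cD^m$. For $x\in N$, put $\nu(x):=\Pr_{C\sim\cD}(x\in C,\ x_T\notin C)$, which is a function of $T$. Call $x$ \emph{good} if $\nu(x)\le r/8$ and the level of $x$ in $T$ is at most $4m\tau$. By Lemma~\ref{lem:basic}(c) and Markov's inequality, each condition fails with probability at most $1/4$. We may thus fix $T$ for which at least half of $N$ is good.

Let $x$ be good. Since $x_T\preceq x$, we have $\er_\cD(x)-\er_\cD(x_T)\le\gap(x)\le w$. Therefore
\[
\dist(x,x_T)=2\nu(x)+\er_\cD(x)-\er_\cD(x_T)\le r/4+w\le r/2.
\]
It follows that $x\mapsto x_T$ is injective on the good points. Every entry of $T$ violated by $x_T$ is also violated by $x$, so $x_T$ is a solution of $T$ of level at most $4m\tau\le132d\tau/r$. Lemma~\ref{lem:basic}(b) and $\tau/r\ge1/2$ now give
\[
|N|\le2\big(e(1+132\tau/r)\big)^d\le(800\tau/r)^d.\qedhere
\]
\end{proof}

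The bound depends on $\tau$ and $r$ only through their ratio. This is what removes the logarithm.

\subsection{Deviation on a Band (proof of Theorem~\ref{thm:optimalUB})}
The constraints are closed, so $\er_\cD$ is lower semicontinuous by Fatou's lemma, and $\{x\in\cX:\er_\cD(x)\le t\}$ is compact. If this set is non-empty, we call its first point the \emph{critical point} $x^\star_t$. It satisfies $f(x^\star_t)=\OPT(t)$. Every earlier point of $\cX$ has risk above $t$, so $\gap(x^\star_t)=0$.

We cannot control $\er_S$ on all of $\cX$, but we only need two kinds of points. Call $x$ a \emph{$\tau$-candidate} for $S$ if either
\begin{itemize}
\item $x=x^\star_{j/n}$ for an integer $0\le j\le n\tau$, or
\item $x$ is a solution of $S$ with $\er_\cD(x)\le\tau$ and $\er_S(x)\le\tau$.
\end{itemize}

\begin{lemma}[Log-free deviation for candidates]\label{lem:band}
There is a universal constant $c_0$ with the following property. Let $0<\delta<1$, $a:=d+\ln(1/\delta)$ and $\tau\ge a/n$. With probability at least $1-\delta$ over $S\sim\cD^n$, every $\tau$-candidate $x$ satisfies
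\[
|\er_\cD(x)-\er_S(x)|\le\frac{\gap(x)}2+c_0\sqrt{\frac{\tau a}{n}}.
\]
\end{lemma}

\begin{proof}
Write $Z(x):=\er_\cD(x)-\er_S(x)$. For the first two steps, fix $0<\delta'<1$, let $b:=d+\ln(1/\delta')$, fix $w\ge b/n$ and put $\cF:=\cF(\tau,w)$. We show that with probability at least $1-\delta'$, every $\tau$-candidate $x\in\cF$ has
\begin{equation}\label{eq:fixedw}
|Z(x)|\le\frac w8+O\Big(\sqrt{\frac{\tau b}{n}}+\frac bn\Big).
\end{equation}
We may assume $\cF\neq\emptyset$.

\medskip\noindent
\textbf{Step 1: chain down to scale $w$.}
Let $r_i:=2\tau\cdot2^{-i}$. Let $I$ be the largest $i\ge0$ with $r_i\ge4w$, or $I=0$ if there is none. In both cases $r_I<8w$. Let $N_0$ consist of one point of $\cF$; all of $\cF$ is within distance $r_0$ of it. For $1\le i\le I$, let $N_i$ be the set given by Lemma~\ref{lem:local} for $r=r_i$, so that $|N_i|\le(400\cdot2^i)^d$. Give each $x\in N_i$ a parent $x'\in N_{i-1}$ with $\dist(x,x')\le r_{i-1}$. None of these choices depends on $S$.

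The difference $Z(x)-Z(x')$ is a centered average of $n$ i.i.d.\ variables in $[-1,1]$ with second moment at most $r_{i-1}$. Apply Bernstein's inequality to each $x\in N_i$ with failure probability $\delta'2^{-i-2}/|N_i|$. The logarithm of the inverse of this probability is $O((i+1)b)$, so
\[
|Z(x)-Z(x')|=O\Big(\sqrt{\frac{r_i(i+1)b}{n}}+\frac{(i+1)b}{n}\Big)=O\Big((i+1)2^{-i/2}\sqrt{\frac{\tau b}{n}}\Big),
\]
where we used $b/n\le w\le r_i$. For the point of $N_0$, Bernstein's inequality with failure probability $\delta'/4$ gives $|Z|=O(\sqrt{\tau b/n}+b/n)$. Summing along parents, we conclude that with probability at least $1-\delta'/2$,
\begin{equation}\label{eq:net}
\max_{x\in N_I}|Z(x)|=O\Big(\sqrt{\frac{\tau b}{n}}+\frac bn\Big).
\end{equation}

\medskip\noindent
\textbf{Step 2: pass from $N_I$ to the candidates.}
For each $x\in\cF$, fix $\pi(x)\in N_I$ with $\dist(x,\pi(x))\le8w$, independently of $S$. Define
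\[
A^+_x:=\{C:x\notin C,\ \pi(x)\in C\},\qquad A^-_x:=\{C:x\in C,\ \pi(x)\notin C\}.
\]
Both sets have probability at most $8w$. Writing $S(A)$ for the number of entries of $S$ in $A$, we have
\begin{equation}\label{eq:link}
|Z(x)-Z(\pi(x))|\le\frac1n\sum_{A\in\{A^+_x,A^-_x\}}|S(A)-n\cD(A)|.
\end{equation}
Put $v:=8nw$, $H:=(e(1+5n\tau/d))^d$ and $L:=\ln(32H/\delta')\ge1$. Call $S$ \emph{bad} if for some $\tau$-candidate $x\in\cF$ and some $A\in\{A^+_x,A^-_x\}$,
\begin{equation}\label{eq:bad}
|S(A)-n\cD(A)|>4\sqrt{vL}+4L.
\end{equation}
We claim that $S$ is bad with probability at most $\delta'/2$.

Let $S'\sim\cD^n$ be an independent sample. Let $U$ consist of those points of $\cF$ that are either critical points $x^\star_{j/n}$ with integer $0\le j\le n\tau$, or solutions of the concatenated list $(S,S')$ of level at most $5n\tau$. By Lemma~\ref{lem:basic}(b), $|U|\le n\tau+1+H\le2H$. Let $E$ be the event that for some $x\in U$ and $A\in\{A^+_x,A^-_x\}$,
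\begin{equation}\label{eq:ghost}
|S(A)-S'(A)|>\sqrt{2L\,(S(A)+S'(A))}.
\end{equation}
Swapping the $i$th entries of $S$ and $S'$ changes neither $U$ nor the right-hand side of \eqref{eq:ghost}. Perform each swap independently with probability $1/2$. By Hoeffding's inequality, \eqref{eq:ghost} then holds for a given $A$ with probability at most $2e^{-L}$. Thus $\Pr(E)\le8He^{-L}=\delta'/4$.

Now fix a bad $S$ and a pair $x,A$ satisfying \eqref{eq:bad}. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ over $S'$ we have both $\er_{S'}(x)\le4\tau$ and $|S'(A)-n\cD(A)|\le2\sqrt v$. Suppose this happens. Then $x\in U$, because a solution of $S$ is also a solution of $(S,S')$. Moreover $S'(A)\le(\sqrt v+1)^2$. If \eqref{eq:ghost} failed, then $z:=|S(A)-S'(A)|$ would satisfy $z^2\le2L(z+2S'(A))$, and hence
\[
|S(A)-n\cD(A)|\le z+2\sqrt v\le2L+2\sqrt L(\sqrt v+1)+2\sqrt v\le4\sqrt{vL}+4L.
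\]
This contradicts \eqref{eq:bad}, so $E$ occurs. Therefore $\Pr(S\text{ is bad})\le2\Pr(E)\le\delta'/2$, as claimed.

If $S$ is not bad, then \eqref{eq:link} shows that every $\tau$-candidate $x\in\cF$ has
\[
|Z(x)-Z(\pi(x))|\le8\sqrt{\frac{8wL}{n}}+\frac{8L}{n}\le\frac w8+O\Big(\frac Ln\Big).
\]
Since $\ln(1+t)\le\sqrt t$, we have $L=O(\sqrt{n\tau d}+b)$. Together with \eqref{eq:net}, this proves \eqref{eq:fixedw}.

\medskip\noindent
\textbf{Step 3: union bound over the size of the gap.}
Let $\theta:=\sqrt{\tau a/n}\ge a/n$. For $j=0,1,\dots$, apply \eqref{eq:fixedw} with $w=w_j:=2^{j+1}\theta$ and $\delta'=\delta2^{-j-1}$. Here $b\le(j+2)a$, so the condition $w\ge b/n$ holds. With probability at least $1-\delta$, for all $j$, every $\tau$-candidate with $\gap(x)\le w_j$ then satisfies
\[
|Z(x)|\le w_j/8+O((j+2)\theta)\le w_j/4+O(\theta).
\]
Given a candidate $x$, take the smallest $j$ with $\gap(x)\le w_j$. Then $w_j\le2\gap(x)+2\theta$, and the lemma follows.
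\end{proof}

It remains to show that optimal discarding selects a point with a small gap. For this we compare it with a critical point.

\begin{proof}[Proof of Theorem~\ref{thm:optimalUB}]
Let $a:=d+\ln(2/\delta)$, $\tau:=8(K+a)/n$ and $\beta:=c_0\sqrt{\tau a/n}$. Apply Lemmas~\ref{lem:coarse} and~\ref{lem:band}, each with failure probability $\delta/2$, and assume both conclusions hold. We show that $\hat x_k$ is $(3\beta+1/n)$-accurate for every $k\le K$. This suffices, as $3\beta+1/n=O((\sqrt{Ka}+a)/n)$.

Fix $k\le K$ and let $j:=\lfloor k-n\beta\rfloor$, so that $j/n\ge k/n-\beta-1/n$.

\emph{Cost.} If $x^\star_{j/n}$ does not exist, then $\OPT(j/n)=\infty$ and there is nothing to prove. Otherwise $x^\star_{j/n}$ is a $\tau$-candidate with gap $0$, so $\er_S(x^\star_{j/n})\le j/n+\beta\le k/n$. Hence $\hat x_k$ exists and $\hat x_k\preceq x^\star_{j/n}$. In particular $f(\hat x_k)\le\OPT(j/n)\le\OPT(k/n-3\beta-1/n)$.

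\emph{Risk.} Suppose $\hat x_k$ exists and put $t:=\er_\cD(\hat x_k)$. We may assume $t>j/n$. Every point $x'\prec\hat x_k$ of $\cX$ has risk above $j/n$, either because $x'\prec x^\star_{j/n}$ or because no point has risk at most $j/n$. Thus $\gap(\hat x_k)\le t-j/n$. By Lemma~\ref{lem:coarse}, $\hat x_k$ is a $\tau$-candidate, so Lemma~\ref{lem:band} gives
\[
t-\frac kn\le\er_\cD(\hat x_k)-\er_S(\hat x_k)\le\frac12\Big(t-\frac jn\Big)+\beta.
\]
Rearranging, $t\le(2k-j)/n+2\beta\le k/n+3\beta+1/n$.
\end{proof}

\begin{remark}
Exact optimality is not required. Let $k'\le k\le K$, and let $x\preceq\hat x_{k'}$ be any solution of $S$ of level at most $k$. The same argument with $j=\lfloor k'-n\beta\rfloor$ gives $\er_\cD(x)\le k/n+(k-k')/n+\Delta$. So the log-free bound holds for every rule that does as well with $k$ removals as the optimal rule does with $k-O(\sqrt{kd})$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
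Apply Theorem~\ref{thm:optimalUB} with $K=k\le\eps n$. With $a=d+\ln(1/\delta)$ we get $\Delta=O(\sqrt{\eps a/n}+a/n)$. Since $\eta\le\eps$, a large enough $c$ ensures $\Delta+1/n\le\eta/2$. Then $k/n+\Delta\le\eps$ and $k/n-\Delta\ge\eps-\eta$.
\end{proof}

\subsection{All Values of $k$ via a Dyadic Union Bound}

\begin{proof}[Proof of Corollary~\ref{cor:dyadic}]
For each $i\ge0$, apply Theorem~\ref{thm:optimalUB} with $K=2^i$ and failure probability $\delta_i:=\delta/((i+1)(i+2))$. These probabilities sum to $\delta$. Given $k$, use the smallest $i$ with $2^i\ge k$. Then $2^i\le2k+1$ and $\ln(1/\delta_i)=\ln(1/\delta)+O(\ln\ln(k+3))$, which gives the stated $\Delta_k$.
\end{proof}

\begin{remark}\label{rem:lil}
Let $\cX=[0,1]$, $f(x)=x$ and $C=[1-U,1]$ with $U$ uniform on $[0,1]$. Then $\er_\cD(\hat x_k)$ is the $(k+1)$st smallest of $n$ uniform variables. The largest standardized deviation of these order statistics is known to be of order $\sqrt{\ln\ln n}$~\cite{Eic79,Jae79}. So the term $\ln\ln(k+3)$ cannot be replaced by $o(\ln\ln k)$. This parallels the dyadic lower bound in~\cite{KL26}.
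\end{remark}

\section{Lower Bounds}
\citet{KL26} place points on $d/2$ circles, so that a halfspace can single out an under-sampled point on each circle. Here the points in convex position are decisions, and each must also be the exact minimizer of a subprogram. We place them on a paraboloid over a grid of dimension $d-1$. This yields the factor $d-1$ in Theorem~\ref{thm:arbitraryLB}.

Let $D:=d-1\ge1$, let $M\ge1$ be an integer and let $G:=\{0,1,\dots,M\}^D$. Write decisions as $x=(u,y)\in\R^D\times\R$, and set
\[
\cX:=[0,M+1]^D\times[-2,\ D(M+1)^2+2],\qquad f(u,y):=y+\sum_{i=1}^Du_i.
\]
A constraint is specified by an \emph{anchor} $t\in G$ and \emph{offsets} $s=(s_g)_{g\in G}$, which lie either all in $[0,1]$ or all in $[-1,0]$. It is the polyhedron
\[
C(t,s):=\big\{(u,y):\ u\ge t\ \text{ and }\ y\ge2\langle g,u\rangle-\|g\|^2+s_g\text{ for all }g\in G\big\},
\]
where vectors are compared coordinatewise.

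\begin{lemma}\label{lem:paraboloid}
For $g\in G$ and $\sigma\in\R$, the point $(g,\|g\|^2+\sigma)$ lies in $C(t,s)$ if and only if $t\le g$ and $s_g\le\sigma$. For any non-empty finite list of such constraints, the feasible set has non-empty interior and $f$ has the unique minimizer $(g,\|g\|^2+\sigma)$, where $g$ is the coordinatewise maximum of the anchors and $\sigma$ is the largest offset $s_g$ in the list.
\end{lemma}

\begin{proof}
The constraint requires $y\ge\varphi(u):=\max_{g'\in G}(\|u\|^2-\|u-g'\|^2+s_{g'})$. At $u=g$ the maximum is attained by $g'=g$, since $\|g-g'\|^2\ge1\ge s_{g'}-s_g$ for $g'\ne g$. This proves the first claim. As $\varphi(u)\le\|u\|^2+1$, every point of $\cX$ with $u\in(M,M+1)^D$ and $y>\|u\|^2+1$ is feasible. Finally, $\varphi\ge-1$, and $\varphi$ is non-decreasing in each coordinate because the points of $G$ are non-negative. So $f$ is uniquely minimized by taking $u$ as small as the anchors allow, and then $y$ as small as possible.
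\end{proof}

To get the leading constant we need a sharp anti-concentration bound. Let $\Phi$ be the standard normal distribution function and let $\kl(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

\begin{lemma}[\citet{ZS13}]\label{lem:ZS}
For $0<p<1$ and integers $m$ and $1\le j<mp$,
\[
\Pr(\Bin(m,p)\le j)\ge\Phi\Big(-\sqrt{2m\kl(j/m,p)}\Big).
\]
\end{lemma}

\subsection{Arbitrary Discarding}

\begin{proof}[Proof of Theorem~\ref{thm:arbitraryLB}]
Fix $\gamma$. In this proof, $o(1)$ denotes a quantity that tends to $0$ as $k/d\to\infty$, uniformly in $d\ge2$ and $n\ge2k$. We assume throughout that $k/d$ is large enough in terms of $\gamma$. Set
\[
\Lambda:=\ln(k/d),\qquad M:=\Big\lfloor\frac{k}{d\Lambda}\Big\rfloor,\qquad\Gamma:=\sqrt{2D\Lambda\,k(1-k/n)}.
\]
Then $\ln M=(1-o(1))\Lambda$, $DM\le k/\Lambda$, $\sqrt{kD}=o(\Gamma)$ and $\Gamma=o(k)$.

The distribution $\cD$ is as follows. For each $i\in\{1,\dots,D\}$ and $\ell\in\{1,\dots,M\}$, with probability $1/n$ the anchor is $\ell e_i$ and the offsets are i.i.d.\ uniform on $[-1,0]$. With the remaining probability $1-DM/n$, the anchor is $0$ and the offsets are i.i.d.\ uniform on $[0,1]$. We call constraints of the latter kind \emph{plain}.

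\medskip\noindent
\textbf{Step 1: the anchors.}
For $g\in G$, let $h(g)$ be the number of constraints in $S$ whose anchor $t$ satisfies $t\not\le g$, and let $\bar h(g):=\E[h(g)]=\sum_i(M-g_i)$. Let $G_S$ be the set of $g\in G$ such that for every $i$, either $g_i=0$ or $g_ie_i$ is an anchor in $S$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:anchors}
\max_{g\in G}|h(g)-\bar h(g)|\le\sqrt{kD}\qquad\text{and}\qquad\ln|G_S|\ge(1-\gamma/4)D\Lambda.
\end{equation}

For the first part, write $h(g)=\sum_ih_i(g_i)$, where $h_i(\ell)$ counts the anchors $\ell'e_i$ with $\ell'>\ell$. The process $\ell\mapsto h_i(M-\ell)$ is distributed as $\ell\mapsto Q(\ell/n)$, where $Q(p)$ counts how many of $n$ i.i.d.\ uniform variables on $[0,1]$ are at most $p$. Doob's inequality for the martingale $(Q(p)-np)/(1-p)$ on $[0,M/n]$ gives $\E[\max_\ell|h_i(\ell)-(M-\ell)|]=O(\sqrt M)$. The maximum in \eqref{eq:anchors} thus has expectation $O(D\sqrt M)=O(\sqrt{kD/\Lambda})$, and Markov's inequality applies.

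For the second part, let $Y_i$ be the number of values $\ell\ge1$ for which $\ell e_i$ is an anchor in $S$. Each value occurs with probability at least $1-1/e$, and these events are pairwise negatively correlated. Chebyshev's inequality gives $\Pr(Y_i<M/2)=O(1/M)$. By Markov's inequality, with probability $1-O(M^{-1/2})$ at most $D/\sqrt M$ indices have $Y_i<M/2$. In that case $\ln|G_S|=\sum_i\ln(1+Y_i)\ge(1-o(1))D\Lambda$.

Condition on the anchors and assume \eqref{eq:anchors}. Let $n':=n-h(0)$ be the number of plain constraints and let $k_g:=k-h(g)$. Then $n'=(1-o(1))n$ and $k_g=(1-o(1))k$, uniformly in $g$. In particular $1\le k_g<n'$.

\medskip\noindent
\textbf{Step 2: one admissible output for each $g\in G_S$.}
Let $\sigma_g$ be the $(k_g+1)$st largest offset $s_g$ among the plain constraints, and put $x_g:=(g,\|g\|^2+\sigma_g)$. By Lemma~\ref{lem:paraboloid}, almost surely $x_g$ violates $k_g$ plain constraints and $h(g)$ others, so exactly $k$ in total. For each $i$ with $g_i>0$, some constraint in $S$ has anchor $g_ie_i$, and $x_g$ satisfies it because its offsets are non-positive. Lemma~\ref{lem:paraboloid} therefore shows that $x_g$ is the minimizer once its $k$ violated constraints are discarded. Its risk is given by
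\begin{equation}\label{eq:risk}
n\,\er_\cD(x_g)=\bar h(g)+(n-DM)(1-\sigma_g).
\end{equation}

\medskip\noindent
\textbf{Step 3: some $g$ is under-sampled.}
Let $p_g:=(k_g+(1-\gamma/2)\Gamma)/n'$. The event $1-\sigma_g\ge p_g$ says that at most $k_g$ plain offsets $s_g$ exceed $1-p_g$. It has probability $\Pr(\Bin(n',p_g)\le k_g)$. By Taylor's theorem, $\kl(q,p)=(p-q)^2/(2\xi(1-\xi))$ for some $\xi$ between $q$ and $p$. Here $\xi=(1+o(1))k/n$ and $k/n\le1/2$, so
\[
n'\kl(k_g/n',p_g)=(1+o(1))\frac{(1-\gamma/2)^2\,\Gamma^2}{2k(1-k/n)}\le(1-\gamma/2)D\Lambda.
\]
By Lemma~\ref{lem:ZS} and the Gaussian tail estimate $\ln\Phi(-z)\sim-z^2/2$, the event has probability at least $e^{-(1-\gamma/3)D\Lambda}$. Given the anchors, these events are independent for different $g$, since they involve different offsets. By \eqref{eq:anchors}, the probability that none of them occurs for $g\in G_S$ is at most $\exp(-e^{\gamma D\Lambda/12})=o(1)$.

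Suppose the event occurs for $g\in G_S$. Since $|(n-DM)-n'|=|h(0)-\bar h(0)|\le\sqrt{kD}$ and $p_g\le1$, we get from \eqref{eq:risk} that
\[
n\,\er_\cD(x_g)\ge\bar h(g)+n'p_g-\sqrt{kD}\ge k+(1-\gamma/2)\Gamma-2\sqrt{kD}\ge k+(1-\gamma)\Gamma.
\]

\medskip\noindent
\textbf{Step 4: the rule.}
If \eqref{eq:anchors} holds, the rule picks the $g\in G_S$ maximizing \eqref{eq:risk} and discards the $k$ constraints violated by $x_g$. Otherwise it uses optimal discarding. By Steps 1 and 3, the output has the required risk with probability $1-o(1)$.

It remains to check that $\hat x_k$ almost surely violates exactly $k$ constraints. By Lemma~\ref{lem:paraboloid}, it has the form $(g,\|g\|^2+s_g)$ for a sampled offset $s_g$. The $n$ sampled offsets at $g$ are almost surely distinct, so lowering $y$ slightly stays in $\cX$ and violates just one more constraint. If $\hat x_k$ violated fewer than $k$ constraints, this would contradict its optimality.
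\end{proof}

This example is consistent with Lemma~\ref{lem:band}. The point $(0,1)$ is cheaper than every $x_g$ with $g\ne0$ and has risk only $DM/n$, so these points $x_g$ have large gaps.

\subsection{Arbitrary Algorithms}
We finish with Theorem~\ref{thm:minimaxLB}. The argument is Assouad's method, used as in first-order lower bounds for classification~\cite[Chapter 14]{DGL96}.

\begin{proof}[Proof of Theorem~\ref{thm:minimaxLB}]
Let $m:=\lfloor d/2\rfloor$, $\cX:=[0,1]^d$ and $f(x):=x_1+\dots+x_{2m}$. Put $p_0:=(\eps-\eta)/m$ and $p_1:=(\eps+7\eta)/m$. For $\omega\in\{-1,1\}^m$, call coordinate $2j-1$ \emph{light} and coordinate $2j$ \emph{heavy} if $\omega_j=1$, and the other way around if $\omega_j=-1$. Under $\cD_\omega$, the constraint $\{x:x_i\ge1\}$ has probability $p_0$ if $i$ is light and $p_1$ if $i$ is heavy. These probabilities sum to $2\eps+6\eta\le1$, and the remaining mass goes to the trivial constraint $\R^d$.

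Setting the light coordinates to $0$ and the others to $1$ shows that $\OPT(\eps-\eta)\le m$. A successful output $x$ therefore has $x_i<1$ for at least $m$ indices $i\le2m$. Let $J$ consist of the first $m$ such indices, and let $J=\{1,\dots,m\}$ if there are fewer. Let $Z_\omega$ be the number of light indices in $J$ minus the number of heavy ones, that is,
\[
Z_\omega=\sum_{j=1}^m\omega_j\big(1\{2j-1\in J\}-1\{2j\in J\}\big).
\]
If the output is successful and $J$ has $h$ heavy indices, then $\eps\ge\er_{\cD_\omega}(x)\ge\eps-\eta+8\eta h/m$. So $h\le m/8$ and $Z_\omega\ge3m/4$. As $Z_\omega\ge-m$ always and $\delta\le1/8$, we have $\E[Z_\omega]\ge m/2$ under every $\cD_\omega$.

If $\omega$ and $\omega'$ differ in one coordinate, the KL-divergence between $\cD_\omega^n$ and $\cD_{\omega'}^n$ is
\[
n(p_1-p_0)\ln(p_1/p_0)\le\frac{n(p_1-p_0)^2}{p_0}\le\frac{128n\eta^2}{m\eps}.
\]
For uniformly random $\omega$, Pinsker's inequality then bounds the expectation of each term of $Z_\omega$ by $\sqrt{64n\eta^2/(m\eps)}$. This must be at least $1/2$, so $n\ge m\eps/(256\eta^2)$.

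Next compare $\omega$ with $-\omega$. The KL-divergence between the two sample distributions is at most $128n\eta^2/\eps$. Since $Z_{-\omega}=-Z_\omega$, the sign of $Z_\omega$ distinguishes them with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-128n\eta^2/\eps}$, that is, $n\ge\eps\ln(1/(4\delta))/(128\eta^2)$. The theorem follows from the two bounds, because $m\ge d/3$ and $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.
\end{proof}

\end{document}
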